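# A worst-case $\mathcal H_2$ lower bound for Galerkin interpolation of port-Hamiltonian descriptor systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rosenbrock framework of Moser and Lohmann reduces port-Hamiltonian descriptor systems by Galerkin projection onto a rational Krylov space. Its accuracy is tuned through the shifts and the Hamiltonian. We show that no such tuning makes it near-optimal in the worst case. Let $G$ be any scalar, strictly proper, asymptotically stable transfer function with positive real part on the imaginary axis. For small $\varepsilon$ and all large $n$, we construct a minimal ladder network with $n$ states within $\mathcal H_2$ distance $\varepsilon$ of $G$. For all shifts and all Hamiltonians, the framework needs at least $c\,n\varepsilon^{\alpha}/\log(1/\varepsilon)$ states to bring the relative $\mathcal H_2$ error for this network below 99%. The constant $c$ and the explicit exponent $\alpha\le 2/3$ depend only on $G$. A converse bound shows that, for fixed reduced order $r\ge\deg G$, these networks have the smallest possible dimension up to a factor $O(\log(1/\varepsilon))$.

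## 1. Introduction

A reduced-order model (ROM) of a passive component should remain passive, so that it can replace the component in a network. For port-Hamiltonian (pH) systems, Galerkin projection in the energy inner product guarantees this, and a rational Krylov trial space adds interpolation [2]. After earlier work on descriptor systems [3], Moser and Lohmann [1] extended this construction to all linear time-invariant pH descriptor systems (pH-DAEs) in staircase form.

Two design choices govern its accuracy. The first is the set of shifts. The IRKA-PH iteration [2] selects them to satisfy part of the unstructured $\mathcal H_2$ optimality conditions, which differ from the optimality conditions of the pH class [4]. The second is the Hamiltonian, which may be any solution of the Kalman–Yakubovich–Popov (KYP) inequality. Its influence on error bounds was studied in [5]. Breiten and Unger [6, Theorem 3.6] proved that the minimal solution gives the spectral factor with the smallest Hankel singular values, and this choice improves IRKA-PH considerably in the experiments of [1, 6]. We are not aware of a lower bound that covers all shifts and all Hamiltonians at once.

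This leads to the following question: if a system has an accurate pH approximation of low order, do suitable shifts and a suitable Hamiltonian produce an accurate ROM of comparable order?

The answer is negative already for one port. Fix a strictly proper, asymptotically stable $G$ of degree $k$ whose real part is positive on the imaginary axis and decays like $\omega^{-2\kappa}$, and put $\alpha=2/(4\kappa-1)$. For minimal realizations and small $\varepsilon$, we prove that

1. there are ladder networks of every large order $n$ within $\mathcal H_2$ distance $\varepsilon$ of $G$ for which all ROMs of order $r\ll n\varepsilon^\alpha/\log(1/\varepsilon)$ have relative $\mathcal H_2$ error at least $1-o(1)$ (Theorem 3.6);
2. if $n\varepsilon^\alpha$ is small, the minimal KYP solution and $k$ fixed shifts give $\mathcal H_2$ error $O(n\varepsilon^\alpha)$ for every strictly proper, asymptotically stable, passive system of order $n$ within distance $\varepsilon$ of $G$ (Theorem 4.2);
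3. without feedthrough perturbation, a similar failure occurs in $\mathcal H_\infty$ up to order $n/\log^2n$, whereas for $G=1/(s+1)$ the perturbation proposed in [1] removes it with a single state (Section 4.2).

Section 2 recalls the framework and the ladder networks we use. The lower bound is derived in Section 3, and Section 4 contains the converse and the $\mathcal H_\infty$ results. Explicit examples and remaining questions follow in Sections 5 and 6.

## 2. Preliminaries

Let $\mathcal S_n$ be the set of scalar, real-rational, strictly proper functions $H$ of degree $n\geq1$ with all poles in $\operatorname{Re}s<0$ and $\operatorname{Re}H(i\omega)\ge0$. We use
$$\|F\|_j^j=\frac1{2\pi}\int_{\mathbb R}|F(i\omega)|^j\,d\omega\qquad(j=2,4)$$
and the supremum norm $\|F\|_\infty$ on the imaginary axis. Stable, strictly proper $F$ satisfy $\|F\|_2^2=2\|\operatorname{Re}F\|_2^2$ and, by M. Riesz's theorem, $\|F\|_4\le c\|\operatorname{Re}F\|_4$ [13].

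The notation $x\lesssim y$ means $x\le cy$. The constant may depend on a fixed target $G$ and, in Section 4.1, on fixed shifts. Otherwise it is absolute.

### 2.1. The Rosenbrock framework

Let $(A,B,C)$ be a minimal realization of $H\in\mathcal S_n$. By the positive real lemma [7], the KYP inequality
$$Q=Q^\top,\qquad A^\top Q+QA\le0,\qquad QB=C^\top \tag{1}$$
has solutions, and all of them are positive definite. Each defines a Hamiltonian $\frac12x^\top Qx$. If $A^\top Q+QA=-2Z^\top Z$, direct substitution gives
$$\operatorname{Re}H(i\omega)=\|Z(i\omega I-A)^{-1}B\|^2. \tag{2}$$

**Definition 2.1.** A matrix $V\in\mathbb R^{n\times r}$ of rank $r$ is a *Krylov basis* if some nonzero polynomial $q$ of degree at most $r$ satisfies
$$q(A)\operatorname{range}(V)\subseteq\operatorname{span}\{B,AB,\dots,A^{r-1}B\}. \tag{3}$$
A *Galerkin interpolant* of order $r$ is the transfer function $H_r$ of a system matrix
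$$\begin{bmatrix}sE_r-A_r&-B_r\\C_r&0\end{bmatrix}
=\begin{bmatrix}V^\top Q&0\\0&1\end{bmatrix}
\begin{bmatrix}sI-A&-B\\C&0\end{bmatrix}
\begin{bmatrix}V&0\\0&1\end{bmatrix}, \tag{4}$$
where $V$ is a Krylov basis and $Q$ solves (1). Its *total damping* is $d=-\operatorname{tr}(E_r^{-1}A_r)$.

Every rational Krylov space of $(A,B)$ satisfies (3), with the finite shifts as the zeros of $q$. Thus shifts may be repeated or infinite, and may lie in either half-plane or on the imaginary axis. The eigenvalues $\lambda_j$ of $E_r^{-1}A_r$ lie in the closed left half-plane, so $d=\sum_j|\operatorname{Re}\lambda_j|$.

The framework in [1, Section 3] separates a pH-DAE into a proper subsystem $(E_p,A_p,B_p,C_p,D_p)$ and a term $sD_\infty$, which it retains exactly. It projects the proper subsystem with a rational Krylov basis $V$ on the right and $XV$ on the left, where $X$ is the identity or another KYP solution [1, Section 4.4]. If the proper subsystem is a minimal realization of $H\in\mathcal S_n$, this is (4) with
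$$A=E_p^{-1}A_p,\qquad B=E_p^{-1}B_p,\qquad C=C_p,\qquad Q=X^\top E_p.$$
The error of the reduced pH-DAE is then $H-H_r$.

### 2.2. Ladder networks

The following facts belong to classical network synthesis [7]. We include the short proof.

**Lemma 2.2.** *Let $\Pi$ be an even real polynomial of degree $2n$ that is positive on $\mathbb R$. Let $p$ be a real polynomial with zeros in $\operatorname{Re}s<0$ and $p(s)p(-s)=\Pi(-is)$. There is $H\in\mathcal S_n$ with $\operatorname{Re}H(i\omega)=1/\Pi(\omega)$. For a minimal realization of $H$, define the row $\ell$ by $\ell(sI-A)^{-1}B=1/p(s)$. Then (1) has exactly one solution, and*
$$A^\top Q+QA=-2\ell^\top\ell,\qquad \ell A^jB=0\quad(0\le j\le n-2). \tag{5}$$
*In suitable coordinates, $Q=I$, $B=\beta e_1$ and $A=J-\gamma e_ne_n^\top$, with $J$ skew-symmetric and tridiagonal.*

*Proof.* Partial fractions give $2/(p(s)p(-s))=H(s)+H(-s)$, where $H$ has exactly the poles of $1/p$. The row $\ell$ exists and is unique by controllability. Expanding $1/p$ at infinity gives the second part of (5).

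For any solution of (1), identity (2) shows that the vector polynomial $p(s)Z(sI-A)^{-1}B$ has norm one on the imaginary axis. It is therefore a constant unit vector $z_0$. Controllability gives $Z=z_0\ell$, which proves the Lyapunov equation in (5) and determines $Q$.

Finally, orthonormalize $B,AB,\dots,A^{n-1}B$ in the $Q$ inner product. Then $A$ is Hessenberg and $\ell=\pm\sqrt\gamma\,e_n^\top$. The matrix $A+\gamma e_ne_n^\top$ is skew-symmetric and Hessenberg, hence tridiagonal. ∎

We call $H$ the *ladder* of $\Pi$. It is a chain of capacitors and inductors with the port at one end and a resistor at the other. Evaluating the trace in a $Q$-orthonormal basis of $\operatorname{range}(V)$ and using (5) gives
$$d=\max_{0\ne v\in\operatorname{range}(V)}\frac{|\ell v|^2}{v^\top Qv}
=\max_{0\ne v\in\operatorname{range}(V)}\frac{|\ell v|^2}{2\int_0^\infty|\ell e^{At}v|^2dt}. \tag{6}$$
In particular, $d\le\gamma=-\operatorname{tr}A$.

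## 3. Our approach

A long lossless system can imitate a resistor at its port; see, for example, [9]. We use this effect to hide the only resistor of a network behind a long ladder. The proof has three steps. We first bound the damping that a Krylov space can retain. We then construct ladders near a prescribed $G$ for which this bound is small. Finally, we convert small damping into a large error.

### 3.1. Damping of Galerkin interpolants

We begin with a weighted inequality for exponential sums. Its limit $L\to0$ is the interior inequality of Borwein and Erdélyi [10], in the form given in [11, Lemma 9]. The log-determinant argument is a continuous version of the elliptical potential argument used, for example, in [12].

**Lemma 3.1.** *Let $q(d/dt)\psi=0$ for a nonzero complex polynomial $q$ of degree at most $r$. For all $t_0,L>0$,*
$$|\psi(0)|^2\le\frac{rL}{(1-e^{-L})t_0}\left(e^{-L}\int_{-t_0}^0|\psi|^2dt+\int_0^{t_0}|\psi|^2dt\right).$$

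*Proof.* We may assume $\psi\ne0$. Let the row $y(t)$ contain a basis of the solution space, and set
$$\Gamma(a)=e^{-L}\int_0^ay^*y\,dt+\int_a^{t_0}y^*y\,dt>0,\qquad 0\le a\le t_0.$$
Since $\Gamma(t_0)=e^{-L}\Gamma(0)$, differentiation of $\log\det\Gamma$ gives
$$(1-e^{-L})\int_0^{t_0}y(a)\Gamma(a)^{-1}y(a)^*\,da=\log\frac{\det\Gamma(0)}{\det\Gamma(t_0)}\le rL.$$
Choose $a$ where the integrand is at most its mean. The translate $\psi(\cdot-a)$ is again a solution, say $y\xi$. By Cauchy–Schwarz,
$$|\psi(0)|^2\le y(a)\Gamma(a)^{-1}y(a)^*\;\xi^*\Gamma(a)\xi.$$
The last factor equals $e^{-L}\int_{-a}^0|\psi|^2+\int_0^{t_0-a}|\psi|^2$, which proves the claim. ∎

**Theorem 3.2.** *In the setting of Lemma 2.2, suppose that the zeros of $p$ lie in $|s|\le\Lambda$ and that, for some $L\ge1$,*
$$|p(-s)|\ge e^{-L}|p(s)|\qquad\text{whenever }\operatorname{Re}s\ge L\Lambda/n. \tag{7}$$
*Then every Galerkin interpolant of order $r$ satisfies $d\le cL\Lambda r/n$, with an absolute constant $c$.*

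*Proof.* Rescale time so that $\Lambda=1$, and put $x=L/n$. By (7), the zeros $\lambda_j$ of $p$ satisfy $\operatorname{Re}\lambda_j>-x$. Thus $d\le\gamma\le L$, and we may assume $r\le n/2$.

Take $v\in\operatorname{range}(V)$ and set
$$\varphi(t)=\ell e^{At}v,\qquad F(s)=\ell(sI-A)^{-1}v=\frac{f(s)}{p(s)},\qquad\deg f<n.$$
Normalize so that $\int_0^\infty|\varphi|^2=\|F\|_2^2=1$. By (6), it suffices to show $|\varphi(0)|^2\lesssim rL/n$.

*Step 1: growth for negative times.* For $\operatorname{Re}s=-x$, we have $\int_{-\infty}^0\varphi(t)e^{-st}dt=-F(s)$. On $\operatorname{Re}s=x$, assumption (7) gives $|F(-s)|\le e^L|f(-s)/p(s)|$. The function $f(-s)/p(s)$ has $\mathcal H_2$ norm one, so its norm on this line is at most one. Plancherel's theorem yields
$$\int_{-\infty}^0e^{2xt}|\varphi(t)|^2dt\le e^{2L}. \tag{8}$$

*Step 2: approximation by a short exponential sum.* The Takenaka–Malmquist functions
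$$\frac{\sqrt{2|\operatorname{Re}\lambda_j|}}{s-\lambda_j}\prod_{i<j}\frac{s+\bar\lambda_i}{s-\lambda_i},\qquad j=1,\dots,n,$$
are an orthonormal basis of the strictly proper functions with denominator $p$. On $|s|=2$, the $j$th one is bounded by $\sqrt2\,3^{j-1}$. Hence $|F|\le3^n$ on this circle.

Let $q$ be as in (3), and let $M_q=\max_{|s|=2}|q(s)|$. The Laurent expansion at infinity reads
$$qF=g+Y,\qquad Y(s)=\sum_{j\ge0}m_js^{-j-1},\qquad m_j=\ell A^jq(A)v,$$
where $g$ is a polynomial. Equations (3) and (5) give $m_j=0$ for $j<n-r$. Cauchy's estimate gives $|m_j|\le2^{j+1}3^nM_q$. Therefore
$$|Y(s)|\le3^nM_q\,(2/|s|)^{n-r},\qquad|s|\ge4. \tag{9}$$

Put $K=504e^4$. For every $a\ge0$,
$$\frac1K\int_K^{2K}\log\frac{|\rho-a|}{2+a}\,d\rho\ge-\log28.$$
Indeed, for $a\le4K$, the mean of $\log|\rho-a|$ is at least $\log(K/(2e))$, and $2+a\le5K$. For $a>4K$, the quotient is at least $1/4$. Summing over the moduli $a$ of the zeros of $q$, we find $\rho\in[K,2K]$ such that $|q|\ge28^{-r}M_q$ on $|s|=\rho$. On this circle, (9) and $r\le n/2$ imply
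$$|Y/q|\le3^n28^r(2/K)^{n-r}\le(504/K)^{n/2}=e^{-2n}.$$

Define
$$\psi(t)=\frac1{2\pi i}\oint_{|s|=\rho}e^{st}\frac{g(s)}{q(s)}\,ds.$$
Then $q(d/dt)\psi=0$. The same integral with $F$ in place of $g/q$ equals $\varphi(t)$. With $t_0=n/(2K)$, it follows that
$$|\varphi(t)-\psi(t)|\le2Ke^{-n},\qquad|t|\le t_0. \tag{10}$$

*Step 3: evaluation at zero.* Since $2xt_0\le L$, inequality (8) gives
$$e^{-3L}\int_{-t_0}^0|\varphi|^2dt+\int_0^{t_0}|\varphi|^2dt\le2.$$
By (10), the same expression for $\psi$ is bounded by an absolute constant. Lemma 3.1 with parameter $3L$ gives $|\psi(0)|^2\lesssim rL/n$. Since $e^{-2n}\le1/n$, another use of (10) completes the proof. ∎

### 3.2. Ladders near a prescribed system

We enforce (7) by adding a small Chebyshev ripple to $\Pi$. For $\Omega>0$, let $T_n$ denote the polynomial $T_n(\omega)=\cos(n\arccos(\omega/\Omega))$.

**Lemma 3.3.** *Let $\Pi=\Pi_1+\eta T_n^2$ be positive on $\mathbb R$, where $\Pi_1$ is an even real polynomial of degree at most $n$. Suppose that $|\Pi_1|\le M$ on $[-\Omega,\Omega]$, that $0<\eta\le M$, and that $L:=\log(32M/\eta)\le n$. Then the ladder of $\Pi$ satisfies the assumptions of Theorem 3.2 with this $L$ and $\Lambda=2\Omega$.*

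*Proof.* For $\operatorname{Re}s\ge0$, write $\omega=-is=\Omega(z+z^{-1})/2$ with $|z|\ge1$. Then $T_n=(z^n+z^{-n})/2$, and Bernstein's growth inequality gives $|\Pi_1(\omega)|\le M|z|^n$.

On the imaginary $s$-axis, $|p|^2=\Pi\le2M|z|^{2n}$. The function $p/z^n$ is bounded and analytic in the right half-plane, so $|p|^2\le2M|z|^{2n}$ holds there too.

If $|z|^n\ge e^L$, then $|T_n|^2\ge|z|^{2n}/8$, and
$$|\Pi(\omega)|\ge\tfrac18\eta|z|^{2n}-M|z|^n\ge\tfrac1{16}\eta|z|^{2n}.$$
Consequently,
$$\frac{|p(-s)|}{|p(s)|}=\frac{|\Pi(\omega)|}{|p(s)|^2}\ge\frac{\eta}{32M}=e^{-L}.$$
All remaining points of the right half-plane, including the zeros of $p(-s)$, satisfy $\log|z|<L/n\le1$. For them, $|s|\le\Omega\cosh1<2\Omega$ and $\operatorname{Re}s\le\Omega\sinh(L/n)<2\Omega L/n$. ∎

From now on, a *target* is a function $G\in\mathcal S_k$ with $\operatorname{Re}G(i\omega)>0$ for all real $\omega$. There is a unique $\kappa\in\{1,\dots,k\}$ for which $\operatorname{Re}G(i\omega)$ is bounded above and below by positive multiples of $(1+\omega^2)^{-\kappa}$. We set
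$$\alpha=\frac2{4\kappa-1}.$$

**Lemma 3.4.** *For every target $G$, there are $\Omega_0,c_0>0$ such that, for all $\Omega\ge\Omega_0$ and $n\ge c_0\Omega\log\Omega$, some ladder $H\in\mathcal S_n$ has the following properties.*

- *(a) $0<\operatorname{Re}H\le\operatorname{Re}G$ on the imaginary axis, and $\|H-G\|_2\lesssim\Omega^{-1/\alpha}$.*
- *(b) $\|H-G\|_\infty\lesssim\Omega^{-2\kappa}\log n$.*
- *(c) The poles of $H$ have real part at least $-1/2$, and every Galerkin interpolant of order $r$ has $d\lesssim r\Omega\log\Omega/n$.*

*Proof.* Write $1/\operatorname{Re}G(i\omega)=a(\omega)/b(\omega)$ with even polynomials that are positive on $\mathbb R$. Put $\eta=\Omega^{-2\kappa}$. Let $\chi$ be the sum of the principal parts of $a/(bT_n)$ at the zeros of $b$. For real $\omega$,
$$\chi(\omega)=\frac1{2\pi i}\oint\frac{a(\zeta)}{b(\zeta)T_n(\zeta)}\,\frac{d\zeta}{\omega-\zeta},$$
where the contour consists of fixed small circles around those zeros, away from $\mathbb R$.

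On these circles, $\zeta=\Omega(z+z^{-1})/2$ with $\log|z|\ge c/\Omega$, so $|T_n(\zeta)|\ge\sinh(cn/\Omega)$. For large $c_0$, we obtain $|\chi|+|\chi'|\le\eta$ on $\mathbb R$. Define
$$\Pi_1=\frac ab-\chi T_n+\eta,\qquad\Pi=\Pi_1+\eta T_n^2.$$
The poles in $\Pi_1$ cancel, leaving a real polynomial of degree at most $\max\{2\kappa,n-1\}\le n$. It is even because $\chi$ and $T_n$ have the same parity. Since $|\chi T_n|\le\eta(1+T_n^2)/2$, we have
$$\tfrac12\eta(1+T_n^2)\le\Pi-\frac ab\le\tfrac32\eta(1+T_n^2)\qquad\text{on }\mathbb R. \tag{11}$$
Let $H$ be the ladder of $\Pi$.

(a) By (11), the function $u=\operatorname{Re}(G-H)=b/a-1/\Pi$ satisfies $0<u\le b/a$ everywhere and $u\le3\eta(b/a)^2$ on $[-\Omega,\Omega]$. Thus
$$0<u(\omega)\lesssim\min\{\Omega^{-2\kappa},|\omega|^{-2\kappa}\}. \tag{12}$$
Integration gives $\|H-G\|_2^2\lesssim\Omega^{1-4\kappa}$.

(b) For $\Omega\ge1$, we have $|T_n'|\le n^2\max\{1,|T_n|\}$ on $\mathbb R$. With (11), this gives $|\Pi'|\lesssim n^2\Pi$, and hence $|u'|\lesssim n^2$. The Hilbert transform formula yields
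$$|\operatorname{Im}(G-H)(i\omega)|\le\frac1\pi\int_0^\infty\frac{|u(\omega+y)-u(\omega-y)|}{y}\,dy.$$
Split the integral at $\eta/n^2$ and $\Omega$. The derivative bound controls the first part by $O(\eta)$. The bound $u\lesssim\eta$ controls the second by $O(\eta\log n)$. The third is $O(\eta)$ because $\int u\lesssim\eta\Omega$.

(c) Apply Lemma 3.3 with $M$ a constant multiple of $\Omega^{2\kappa}$. Then $L\lesssim\log\Omega$, and $2\Omega L/n\le1/2$ for large $c_0$. The claims follow from (7) and Theorem 3.2. ∎

### 3.3. The lower bound

The last step uses the classical orthogonality between a rational function and multiples of the Blaschke product of its poles.

**Lemma 3.5.** *Let $H\ne0$ and $H_r$ be strictly proper and asymptotically stable. If the poles of $H_r$ satisfy $\sum_j|\operatorname{Re}\lambda_j|\le d$, then*
$$\|H-H_r\|_2\ge\|H\|_2-\sqrt{2d}\,\frac{\|H\|_4^2}{\|H\|_2},\qquad\|H_r\|_2^2\le d\,\|H_r\|_\infty^2.$$

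*Proof.* Let $\Theta(s)=\prod_j(s+\bar\lambda_j)/(s-\lambda_j)$ and $w(\omega)=1-\operatorname{Re}\Theta(i\omega)\in[0,2]$. The function $1-\Theta$ is stable and strictly proper, so
$$\frac1{2\pi}\int w\,d\omega=\frac12\lim_{s\to\infty}s(1-\Theta(s))\le d.$$
Since $H_r/\Theta$ is strictly proper and antistable, $H_r$ is orthogonal to $\Theta\mathcal H_2$. Therefore
$$\|H-H_r\|_2\|H\|_2\ge\operatorname{Re}\langle H,\Theta H\rangle=\|H\|_2^2-\frac1{2\pi}\int|H|^2w\,d\omega.$$
Cauchy–Schwarz and $w^2\le2w$ prove the first claim. The second follows from
$$0=\operatorname{Re}\langle H_r,\Theta H_r\rangle=\|H_r\|_2^2-\frac1{2\pi}\int|H_r|^2w\,d\omega.\qquad∎$$

**Theorem 3.6.** *Let $G\in\mathcal S_k$ satisfy $\operatorname{Re}G(i\omega)>0$ for all real $\omega$, and put $N_\varepsilon=\varepsilon^{-\alpha}\log(1/\varepsilon)$. There are $\varepsilon_0,c_1,c_2>0$, depending only on $G$, with the following property. For every $0<\varepsilon\le\varepsilon_0$ and every $n\ge c_1N_\varepsilon$, there is a ladder $H\in\mathcal S_n$ with*
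$$\|H-G\|_2\le\varepsilon$$
*such that every Galerkin interpolant of $H$, of any order $r$, satisfies*
$$\frac{\|H-H_r\|_2}{\|H\|_2}\ge1-c_2\sqrt{\frac{rN_\varepsilon}{n}}. \tag{13}$$

*Proof.* Apply Lemma 3.4 with $\Omega$ a sufficiently large constant multiple of $\varepsilon^{-\alpha}$. Then $\|H-G\|_2\le\varepsilon$ and $d\lesssim rN_\varepsilon/n$. For small $\varepsilon$, we also have $\|H\|_2\ge\|G\|_2/2$ and $\|H\|_4\lesssim\|\operatorname{Re}G\|_4$. If $H_r$ has a pole on the imaginary axis, its error is infinite. Otherwise, Lemma 3.5 gives (13). ∎

### 3.4. Discussion

The target $G$ is itself a pH model of order $k$ with error at most $\varepsilon$. By (13), a Galerkin interpolant needs $r\gtrsim n/N_\varepsilon$ states merely to improve on the zero model by one percent. For fixed $\varepsilon$, this linear growth in $n$ is the largest possible. In particular, there are no functions $R$ and $c$ such that some interpolant of order at most $R(k)$ is always within a factor $c(k)$ of the best pH model of order $k$.

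The theorem applies to every pH-DAE whose proper subsystem is a minimal realization of the ladder. Appending a decoupled algebraic equation, the two-state block for $sD_\infty$ from [1, Section 3.3], or both gives examples in all six categories of [1, Table 1]. Table 1 lists the consequences for the algorithms of [1]. The bound also covers PRIMA [14] applied to the ladder equations.

| Variant in [1] | Why (13) applies |
|---|---|
| IRKA-PH, TRKSM-PH, any other shift selection | The basis satisfies (3). |
| Minimal or otherwise optimized KYP solution | The solution is unique. |
| IHA-PH | A nonzero feedthrough perturbation has infinite $\mathcal H_2$ error. |

*Table 1. Scope of the $\mathcal H_2$ lower bound.*

The theorem makes no claim about two-sided or split Krylov methods, balanced truncation, direct optimization, or the spectral factor method of [6].

**Remark 1.** The failure persists, with a larger $c_2$, for all passive realizations $(A',B',C',D')$ near a given ladder, provided that the ROM retains $D'$ and norms are taken of strictly proper parts. These include strictly passive systems.

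To see this, consider passive realizations converging to the ladder, with KYP solutions $Q_j$. If the $Q_j$ were unbounded, a limit $Q_0\ne0$ of $Q_j/\|Q_j\|$ would satisfy $Q_0B=0$ and $A^\top Q_0+Q_0A\le0$. Then $Q+Q_0$ would be a second solution of (1). Hence the $Q_j$ are bounded, and uniqueness gives $Q_j\to Q$. Condition (3) passes to limits of orthonormal bases and normalized polynomials, and $d$ is continuous. Twice the damping bound thus holds in a neighbourhood, and Lemma 3.5 applies. We do not estimate the size of this neighbourhood.

## 4. A converse bound and $\mathcal H_\infty$ approximation

### 4.1. What the minimal KYP solution guarantees

We now show that the exponent $\alpha$ in Theorem 3.6 cannot be decreased. We use the following standard fact [7, 8]. The minimal solution $Q_-$ of (1) satisfies $A^\top Q_-+Q_-A=-2\ell^\top\ell$ for a row $\ell$ such that $\Phi_H(s)=\ell(sI-A)^{-1}B$ has no zeros in $\operatorname{Re}s>0$. By (2), with a suitable sign of $\ell$, this is the outer function
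$$\Phi_H(s)=\exp\left(\frac1{2\pi}\int_{\mathbb R}\frac{s}{s^2+\omega^2}\log\operatorname{Re}H(i\omega)\,d\omega\right). \tag{14}$$

Continuity of spectral factorization is known to require control of the logarithm of the density [15]. For rational densities, the degree provides this control. Let $d\mu=d\omega/(\pi(1+\omega^2))$.

**Lemma 4.1.** *Let $f\not\equiv0$ be rational of degree at most $N\ge1$ and nonnegative on $\mathbb R$. If $\tau:=\int\min\{1,|f-1|\}\,d\mu\le1/8$, then $\int|\log f|\,d\mu\le cN\tau$, with an absolute constant $c$.*

*Proof.* The substitution $\omega=\tan(t/2)$ turns $\mu$ into normalized arc length. It turns $\log f$ into a constant plus at most $2N$ terms $\pm\log|e^{it}-a|$. These have bounded mean oscillation, uniformly in $a\in\mathbb C$ [13, Chapter VI]. Thus the mean oscillation of $\log f$ on any arc is $O(N)$.

The set $E=\{|f-1|>1/2\}$ has measure at most $2\tau\le1/4$. Outside $E$, we have $|\log f|\le2|f-1|\le1$, so this region contributes at most $2\tau$.

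Consider the maximal dyadic arcs $I$ with $\mu(E\cap I)>\mu(I)/4$. They cover $E$ up to a null set and have total measure at most $8\tau$. Their parent arcs do not satisfy this inequality, so $\mu(E\cap I)\le\mu(I)/2$. Hence $|\log f|\le1$ on at least half of each $I$. The oscillation bound then shows that the mean of $\log f$ on $I$, and thus also the mean of $|\log f|$, is $O(N)$. Summing over the arcs proves the claim. ∎

**Theorem 4.2.** *Let $G\in\mathcal S_k$ be a target. Fix $k$ distinct shifts $\sigma_j$ in the open right half-plane, closed under conjugation. There are $c_3,c_4>0$, depending only on $G$ and the shifts, such that the following holds. If $H\in\mathcal S_n$, $\|H-G\|_2\le\varepsilon$ and $n\varepsilon^\alpha\le c_3$, then these shifts and $Q_-$ define a Galerkin interpolant $H_k$ of order $k$ with*
$$\|H-H_k\|_2\le c_4\,n\varepsilon^\alpha.$$

*Proof.* Put $h_j=H(\sigma_j)$ and $\phi_j=\Phi_H(\sigma_j)$. We may compute (4) with the complex columns $v_j=(\sigma_jI-A)^{-1}B$ and conjugate transposes. From $Av_j=\sigma_jv_j-B$ and the Lyapunov equation for $Q_-$, we obtain
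$$\begin{aligned}
(E_k)_{ij}&=\frac{\bar h_i+h_j-2\bar\phi_i\phi_j}{\bar\sigma_i+\sigma_j},&(A_k)_{ij}&=\sigma_j(E_k)_{ij}-\bar h_i,\\
(B_k)_i&=\bar h_i,&(C_k)_j&=h_j.
\end{aligned}$$
For $G$ itself, the $k$ Krylov vectors span the state space by controllability. The formulas then give an asymptotically stable realization of $G$ with $E_k>0$. Near these data, $E_k$ remains positive definite, and the transfer function depends Lipschitz continuously on $(h_j,\phi_j)$ in the $\mathcal H_2$ norm.

Point evaluation is bounded on $\mathcal H_2$, so $|h_j-G(\sigma_j)|\lesssim\varepsilon$. To estimate $\phi_j$, let $f=\operatorname{Re}H/\operatorname{Re}G$ on the imaginary axis and $\Omega=\varepsilon^{-\alpha}$. By Cauchy–Schwarz,
$$\begin{aligned}
\int\min\{1,|f-1|\}\,d\mu
&\lesssim\Omega^{-1}+\int_{-\Omega}^{\Omega}|(H-G)(i\omega)|\,(1+\omega^2)^{\kappa-1}d\omega\\
&\lesssim\Omega^{-1}+\varepsilon\,\Omega^{2\kappa-3/2}=2\varepsilon^\alpha.
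\end{aligned}$$
The degree of $f$ is at most $2(n+k)$. For small $c_3$, Lemma 4.1 gives $\int|\log f|\,d\mu\lesssim n\varepsilon^\alpha$, and (14) gives $|\phi_j-\Phi_G(\sigma_j)|\lesssim n\varepsilon^\alpha$. Therefore $\|H_k-G\|_2\lesssim n\varepsilon^\alpha$, and the triangle inequality completes the proof. ∎

Theorems 3.6 and 4.2 together locate the onset of failure.

**Corollary 4.3.** *Let $G\in\mathcal S_k$ be a target and $r\ge k$. Let $n_r(\varepsilon)$ be the least $n$ for which some $H\in\mathcal S_n$ with $\|H-G\|_2\le\varepsilon$ has no Galerkin interpolant of order at most $r$ with relative $\mathcal H_2$ error below $1/2$. For small $\varepsilon$,*
$$\varepsilon^{-\alpha}\lesssim n_r(\varepsilon)\lesssim r\,\varepsilon^{-\alpha}\log(1/\varepsilon).$$

### 4.2. $\mathcal H_\infty$ approximation and the feedthrough term

**Theorem 4.4.** *For every target $G$, there are ladders $H^{(n)}\in\mathcal S_n$ with $\|H^{(n)}-G\|_\infty\to0$ such that any Galerkin interpolants $H^{(n)}_{r_n}$ of orders $r_n\le n/\log^2n$ satisfy*
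$$\liminf_{n\to\infty}\|H^{(n)}-H^{(n)}_{r_n}\|_\infty\ge\|G\|_\infty.$$

*Proof.* Take $\Omega=\log n$ in Lemma 3.4. Then $\|H^{(n)}-G\|_\infty\lesssim1/\log n$ and $d\lesssim\log\log n/\log n$. Suppose that the errors converge to a finite limit along a subsequence. The interpolants are then bounded in $\mathcal H_\infty$, so they tend to zero in $\mathcal H_2$ by Lemma 3.5. A further subsequence tends to zero almost everywhere on the imaginary axis. The limit of the errors is thus at least $|G(i\omega)|$ for almost every $\omega$. ∎

Following [16], the IHA-PH algorithm of [1, Section 4.3] perturbs the feedthrough while retaining interpolation and the pH structure. For one port and $V=(\sigma I-A)^{-1}B$, it adds
$$\delta\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad\delta\ge0,$$
to the system matrix (4). Theorem 4.4 does not extend to these perturbed models.

**Lemma 4.5.** *Let $G(s)=1/(s+1)$, and let $H\in\mathcal S_n$ satisfy $\|H-G\|_\infty\le\varepsilon$, with $\varepsilon$ below an absolute constant. For every solution $Q$ of (1), the shift $\sigma=\varepsilon^{-1/4}$ and some $\delta\ge0$ give a first-order model with $\|H-\widehat H_1\|_\infty\lesssim\varepsilon^{1/4}$, independently of $n$.*

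*Proof.* Put $h=H(\sigma)$ and $\varrho=-A_1=\|Z(\sigma I-A)^{-1}B\|^2$. Then $E_1=(h-\varrho)/\sigma$ and
$$\widehat H_1(s)=\delta+\frac{h^2-\delta^2}{E_1s+\varrho+\delta}.$$
Let $\Psi(s)=(\sqrt{1+\varepsilon}+\sqrt\varepsilon\,s)/(1+s)$. On the imaginary axis, $\operatorname{Re}H\le\operatorname{Re}G+\varepsilon=|\Psi|^2$. By (2) and the maximum principle applied to $Z(sI-A)^{-1}B/\Psi(s)$, we have $\varrho\le\Psi(\sigma)^2$.

Choose $\delta=\Psi(\sigma)^2-\varrho$. Both $\delta$ and $\varrho$ are $O(\sigma^{-2})$, and $h=(1+\sigma)^{-1}+O(\sigma^{-4})$. Consequently, each of $h^2-\delta^2$, $E_1$ and $\varrho+\delta$ equals $\sigma^{-2}(1+O(\sigma^{-1}))$. This gives $\|\widehat H_1-G\|_\infty=O(\sigma^{-1})$. ∎

Near this target, one feedthrough parameter can therefore achieve what $n/\log^2n$ optimally placed shifts cannot. The perturbation supplies the missing damping. A related idea, adding a dissipative termination to a truncated Lanczos recursion, appears in [17].

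## 5. Examples

**Example 5.1.** For $G(s)=1/(s+1)$, we have $\alpha=2/3$ and $\chi=0$. Lemma 3.4 gives the ladder
$$\operatorname{Re}H(i\omega)=\frac1{1+\omega^2+\Omega^{-2}(1+T_n(\omega)^2)}.$$
Take $\Omega=\log n$. Then $\|H-G\|_2\to0$, while all Galerkin interpolants of order at most $n/\log^2n$ have relative $\mathcal H_2$ error at least $1-o(1)$. Yet interpolation and Galerkin projection each succeed separately with one state.

First, the pH model $2H(1)/(s+1)$ interpolates $H$ at $s=1$. It is the orthogonal projection of $H$ onto the span of $G$, so its error is at most $\|H-G\|_2$.

Second, let $\Theta$ be the Blaschke product of the poles $\lambda_j$ of $H$, and put $a_j=|\operatorname{Re}\lambda_j|\le1/2$. Since $H\perp\Theta G$ and $G$ is the reproducing kernel at $1$,
$$\sqrt2\,\|H-G\|_2\ge|\Theta(1)|\ge\prod_j\frac{1-a_j}{1+a_j}\ge e^{-3\gamma}.$$
Hence the damping $\gamma$ of the full model tends to infinity. In the coordinates of Lemma 2.2, Galerkin projection onto
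$$v=\sqrt{1-\gamma^{-1}}\,e_1+\gamma^{-1/2}e_n$$
gives $\beta^2(1-\gamma^{-1})/(s+1)$. By (12), $\beta^2=\frac1\pi\int\operatorname{Re}H(i\omega)\,d\omega\to1$, so its $\mathcal H_2$ error tends to zero. The ladder thus has ample damping and an accurate one-dimensional Galerkin space. The obstruction is the Krylov condition (3).

**Example 5.2.** If the degree of the target grows, the required fraction of states becomes inversely logarithmic in the accuracy. Let $G_k$ be the ladder of $1+\omega^{2k}$. For $\Omega=2$ and $n\ge7k$, let $H$ be the ladder of
$$\Pi(\omega)=1+\omega^{2k}+4^{-k}T_n(\omega)^2.$$
The estimate $0\le\operatorname{Re}(G_k-H)\le\min\{4^{-k},|\omega|^{-2k}\}$ gives
$$\|H-G_k\|_2\le2\cdot4^{-k}.$$
Lemma 3.3 applies with $M=2\cdot4^k$ and $L\le7k$. Moreover, $\operatorname{Re}H\le(1+\omega^{2k})^{-1}$ everywhere and $\operatorname{Re}H\ge1/3$ on $[-1,1]$. Thus $\|H\|_4/\|H\|_2$ is bounded by an absolute constant. Theorem 3.2 and Lemma 3.5 give, for every Galerkin interpolant,
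$$\frac{\|H-H_r\|_2}{\|H\|_2}\ge1-c\sqrt{\frac{kr}{n}},$$
with $c$ absolute.

A relative error below $1/2$ therefore requires at least a constant multiple of $n/k$ states. For $r=k=\lfloor\sqrt n/\log n\rfloor$, some pH model of order $r$ has error at most $2\cdot4^{-r}$, while every Galerkin interpolant of that order has relative error at least $1-c/\log n$.

## 6. Conclusion

Optimizing the shifts and the Hamiltonian cannot give the Rosenbrock framework a dimension-independent $\mathcal H_2$ near-optimality guarantee. Arbitrarily close to every single-port target considered here, there are minimal ladders for which it needs a number of states proportional to the full order. For fixed reduced order $r\ge\deg G$, the smallest dimension at which failure occurs is $\varepsilon^{-2/(4\kappa-1)}$ up to a logarithmic factor. A method with such a guarantee must give up the Krylov condition (3) or the Galerkin form (4).

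The constants in our proofs are large and have not been optimized. We have not closed the logarithmic gap in Corollary 4.3, nor determined the exact worst-case fraction of states needed when $n\gg N_\varepsilon$. It also remains open whether the dimension-independent $\mathcal H_\infty$ guarantee of Lemma 4.5 has an analogue for targets of higher degree.
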